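# A Last-Error Proof of Constant Regret for Power Allocation in Energy Harvesting Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit LPSM, the algorithm of Sakulkar and Krishnamachari for allocating harvested power over a channel of unknown distribution. Their main theorem bounds its regret by an explicit constant. Their proof counts the non-optimal slots and pays a mixing cost in every phase between them. We give a shorter proof that cuts time only once, at the last slot in which the reward estimates are inaccurate. One supermartingale bounds this slot, and the mixing cost is paid a single time. The argument recovers the original constant and improves it, since the mixing term becomes additive. It also yields, without separate concentration arguments, the finite expected convergence time of LPSM and the regret bounds for Epoch-LPSM and MC-LPSM.

## I. Introduction

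A transmitter powered by harvested energy must weigh the rate it can obtain now against the charge it leaves for later. When the channel statistics are unknown, it must also learn them while it transmits. Sakulkar and Krishnamachari [1] model this task as a Markov decision process (MDP) with known transitions and unknown mean rewards. Their LPSM (linear program of sample means) algorithm always plays the policy that is best for the current estimates. Their main result [1, Theorem 2] states that, for every horizon $T$, its regret satisfies

$$
\mathfrak R(T)\le\left(1+\frac{(1+A)S}{e^{\frac12(\Delta_1/B_0)^2}-1}\right)\left(\frac{\mu_{\max}}{1-\gamma}+\Delta_{\max}\right).\tag{1}
$$

The notation is defined in Section III.

The proof in [1] first shows that the left factor bounds the expected *number* of non-optimal slots. Those slots may lie anywhere. The proof therefore splits the trajectory into a random number of optimal phases, counts the phases, and applies a mixing theorem to each one.

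We observe that the same factor bounds the expected *time until the errors stop*. Only one optimal phase then needs to be considered.

### A. Contributions

Writing $C$ for the left factor in (1), we prove

$$
\mathfrak R(T)\le C\,\Delta_{\max}+\frac{\mu_{\max}}{1-\gamma}.\tag{2}
$$

Since $C\ge1$, this implies (1).

The proof needs no phase decomposition, no submultiplicativity lemmas for mixing distances, and no bias function. Its one extra ingredient is Ville's inequality, which replaces Markov's inequality in the usual Chernoff argument. The three elementary inequalities that we use are proved in Appendix A, and no lemma of [1] is invoked.

The same argument gives Theorems 1–6 of [1], each with the same or a smaller constant. The multi-channel lower bound of [1] is a separate result, which we do not revisit.

### B. Organization

Section II reviews earlier work and Section III fixes the model. Section IV-A proves the main theorem. The rest of Section IV and Section V apply the argument to the other two algorithms, and Section VI concludes. Appendix A contains the elementary inequalities. Appendix B treats a variant of the model and is not needed for the main proof.

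## II. Related Work

The model and the algorithms come from [1], as does the half-gap comparison of estimates in (4) below. We know of no other published proof of (1). The standard alternative in average-reward MDPs is to telescope a bias function, as in Burnetas and Katehakis [2]. Appendix B records that route. It still needs a bound on the number of errors, requires a solution of the Poisson equation in addition, and gives (1) rather than (2).

LPSM is a follow-the-leader rule. In [3], Huang, Lattimore, György and Szepesvári prove finite expected regret for that rule on polytopes with stochastic data. In [4], Mourtada and Gaïffas bound the regret of Hedge in terms of a time after which the best expert keeps a linear lead. Their split into an early and a late period is the closest precedent for ours. Neither setting has a controlled state. In [5], Liang, Cheng, Sinclair and Du study learning without exploration in MDPs driven by exogenous inputs.

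Our tools are classical. Hjort and Fenstad [6] compare the last time and the number of times that an estimator is inaccurate. Lemma 1 is a standard time-uniform Chernoff bound built from the inequalities of Hoeffding [7] and Ville [8]; see [9] for the general method. The contraction in Lemma 2(c) is due to Dobrushin [10]. Our contribution is the way these tools are combined to analyze LPSM.

## III. System Model

In slot $t$, a transmitter with battery level $s_t$ spends power $a_t\le s_t$. It obtains the rate $B\log_2(1+a_tX_t)$, where $X_t$ is the channel gain-to-noise ratio. It also harvests energy $p_t$, so that $s_{t+1}=\min\{s_t-a_t+p_t,Q_{\max}\}$. As in [1], the analysis applies to the following more general MDP.

### A. Problem Formulation

There are $S$ states and $A$ actions, and each state has a nonempty set of allowed actions. The reward in slot $t=0,1,\dots$ is $r_t=f(s_t,a_t,X_t)\ge0$. The function $f$ is known, the sequence $\mathbf X=(X_t)$ is i.i.d., and $X_t$ is available to the agent at the end of slot $t$. Let $\mu(s,a)=\mathbb E f(s,a,X_0)$. For each pair $(s,a)$, the variable $f(s,a,X_0)$ lies in an interval of length $B_0>0$.

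The next state is drawn from a known kernel $P(\cdot\mid s_t,a_t)$. The randomness in these draws (the harvest), the initial state and any randomization by the agent are independent of $\mathbf X$. This is the usual reading of the model of [1]. Appendix B shows that (1) also holds if the gain and the transition within a slot are dependent.

A policy $\beta$ maps each state to an allowed action. The MDP is ergodic, meaning that every policy induces an irreducible aperiodic chain. With $\pi_\beta$ the stationary distribution of that chain, define for any reward table $\theta$

$$
\rho(\beta,\theta)=\sum_s\pi_\beta(s)\,\theta(s,\beta(s)).
$$

The optimal mean reward and the regret are

$$
\rho^*=\max_\beta\rho(\beta,\mu),\qquad \mathfrak R(T)=T\rho^*-\mathbb E\sum_{t=0}^{T-1}r_t .
$$

### B. Optimal Stationary Policy

Let $\beta^*$ be an optimal policy, with transition matrix $P_*$ and reward vector $g(s)=\mu(s,\beta^*(s))$. The constants in (1) are

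$$
\begin{aligned}
\Delta_1&=\rho^*-\max_{\beta\ne\beta^*}\rho(\beta,\mu), &\qquad \Delta_{\max}&=\rho^*-\min_{s,a}\mu(s,a),\\
\gamma&=\max_{s,s'}\|P_*(s,\cdot)-P_*(s',\cdot)\|_{\rm TV}, & \mu_{\max}&=\max_{s,a}\mu(s,a).
\end{aligned}
$$

We assume $\Delta_1>0$ and $\gamma<1$, since (1) is otherwise vacuous. We abbreviate $H=\mu_{\max}/(1-\gamma)$ and write $\operatorname{sp}(v)=\max v-\min v$ for the span of a vector.

## IV. Online Learning Algorithms

After $t\ge1$ slots, the agent holds the sample means

$$
\theta_t(s,a)=\frac1t\sum_{k<t}f(s,a,X_k).
$$

The following lemma locates the last time at which such means are inaccurate.

**Lemma 1.** *Let $Y_0,Y_1,\dots$ be i.i.d. vectors with at most $K$ coordinates, each of mean zero and confined to an interval of length $B_0$. Fix $\Delta>0$ and put $c=\Delta^2/(2B_0^2)$. Call $t\ge1$ bad if some coordinate of $\frac1t\sum_{k<t}Y_k$ is at least $\Delta/2$. Let $L$ be the supremum of the bad times, with $L=0$ if there are none. Then, for every integer $n\ge0$,*

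$$
\Pr\{L\ge n\}\le Ke^{-cn}.\tag{3}
$$

*Proof.* The case $n=0$ is trivial. Put $\lambda=2\Delta/B_0^2$ and

$$
W_t=\sum_i\exp\Big(\lambda\sum_{k<t}Y_k(i)-ct\Big).
$$

By Lemma 2(a), $\mathbb E e^{\lambda Y_k(i)}\le e^{\lambda^2B_0^2/8}=e^c$. Hence $W$ is a nonnegative supermartingale with $W_0\le K$. At a bad time $t\ge n$,

$$
W_t\ge e^{\lambda t\Delta/2-ct}=e^{ct}\ge e^{cn}.
$$

By Lemma 2(b), $W$ reaches this level with probability at most $Ke^{-cn}$. ∎

For the rest of this section, $K=(1+A)S$ and $c=\Delta_1^2/(2B_0^2)$, so that $C=1+K/(e^c-1)$.

### A. LPSM

LPSM takes any allowed action in slot $0$, which is counted as non-optimal. In slot $t\ge1$ it plays a policy $\beta_t$ maximizing $\rho(\cdot,\theta_t)$, computed by a linear program (LP). Ties may be broken arbitrarily.

Let $N$ be the number of slots with a non-optimal policy. Let $Z$ be the first slot from which $\beta^*$ is played forever.

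**Theorem 1.** *LPSM satisfies $\mathbb E N\le\mathbb E Z\le C$.*

*Proof.* Apply Lemma 1 with $\Delta=\Delta_1$ to the vectors $Y_k$ whose coordinates are

- $f(s,a,X_k)-\mu(s,a)$, for each allowed pair $(s,a)$;
- $\mu(s,\beta^*(s))-f(s,\beta^*(s),X_k)$, for each state $s$.

Each $\pi_\beta$ is a probability vector. So if $t>L$, every $\beta\ne\beta^*$ satisfies

$$
\rho(\beta,\theta_t)<\rho(\beta,\mu)+\frac{\Delta_1}2\le\rho^*-\frac{\Delta_1}2<\rho(\beta^*,\theta_t).\tag{4}
$$

Thus $\beta^*$ is played from slot $\tau=L+1$ onward, and $N\le Z\le\tau$. By (3),

$$
\mathbb E\tau\le1+\sum_{n\ge1}Ke^{-cn}=C.\qquad∎
$$

The time $\tau$ is not a stopping time, but it is a function of $\mathbf X$ alone. That is all the regret bound needs.

**Theorem 2.** *For every $T$, LPSM satisfies $\mathfrak R(T)\le C\Delta_{\max}+H$. In particular, (1) holds.*

*Proof.* Since $X_t$ is independent of $(s_t,a_t)$,

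$$
\mathfrak R(T)=\mathbb E\sum_{t<T}\big(\rho^*-\mu(s_t,a_t)\big).
$$

In this expression, condition on $\mathbf X$. This fixes $\tau$ and leaves the transition kernel unchanged. Each slot before $\tau$ contributes at most $\Delta_{\max}$.

From slot $\tau$ onward, the states follow $P_*$, starting from some distribution $\nu$. Since $\rho^*=\pi_{\beta^*}P_*^kg$, slot $\tau+k$ contributes

$$
\pi_{\beta^*}P_*^kg-\nu P_*^kg\le\operatorname{sp}(P_*^kg)\le\gamma^k\operatorname{sp}(g)\le\gamma^k\mu_{\max}.\tag{5}
$$

The first inequality holds because both terms are averages of the entries of $P_*^kg$. The second is Lemma 2(c). Summing over the slots and averaging over $\mathbf X$ gives

$$
\mathfrak R(T)\le\Delta_{\max}\,\mathbb E\tau+H,\tag{6}
$$

and $\mathbb E\tau\le C$. ∎

This completes the proof of the main theorem.

**Remark 1.** Theorem 1 contains both Theorem 1 and Theorem 3 of [1]. The bound on $\mathbb EZ$ obtained there is $1+K/\big((e^c-1)(1-e^{-c})\big)$. For small gaps that bound has order $\Delta_1^{-4}$, whereas $C$ has order $\Delta_1^{-2}$.

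**Remark 2.** If $f$ does not depend on the state, as with the rate function, then $Y_k$ has at most $S+A$ distinct coordinates. We may then take $K=S+A$, which recovers the refinement noted in [1].

**Remark 3.** Nonnegativity of the rewards was used only for $\operatorname{sp}(g)\le\mu_{\max}$. With $H$ replaced by $\operatorname{sp}(g)/(1-\gamma)$, the proof covers rewards of either sign, and hence cost minimization.

### B. Epoch-LPSM

Epoch-LPSM has integer parameters $n_0\ge1$ and $\eta\ge2$. In slot $t\ge1$ it plays a maximizer of $\rho(\cdot,\theta_{u(t)})$, where

$$
u(t)=\begin{cases}t,&t<n_0,\\ n_0\eta^k,&n_0\eta^k\le t<n_0\eta^{k+1},\quad k\ge0.\end{cases}
$$

**Theorem 3.** *Epoch-LPSM satisfies $\mathbb EN\le\mathbb EZ\le C'$ and $\mathfrak R(T)\le C'\Delta_{\max}+H$, where*

$$
C'=1+K\,\frac{1-e^{-c(n_0-1)}}{e^c-1}+K(\eta-1)n_0\sum_{k\ge0}\eta^ke^{-cn_0\eta^k}.
$$

*Proof.* Keep $L$ from Theorem 1 and let $\tau=\min\{t\ge1:u(t)>L\}$. Since $u$ is nondecreasing, (4) shows that $\beta^*$ is played from $\tau$ onward. Again $\tau$ is a function of $\mathbf X$, so (6) applies. Finally,

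$$
\mathbb E\tau=1+\sum_{t\ge1}\Pr\{L\ge u(t)\}\le1+K\sum_{t\ge1}e^{-cu(t)}=C'.\qquad∎
$$

The constant $C'$ is at most the bound in [1, Theorem 4], which has $e^{-cn_0}$ in place of $e^{-c(n_0-1)}$. In [1, Theorem 5], $\Delta_{\max}$ is multiplied by that bound, and $H$ by a factor of at least one. Both theorems therefore follow.

### C. Regret vs Computation Tradeoff

Since $u(t)>t/\eta$, the time $\tau$ in Theorem 3 is at most $1+\eta L$. By (6), Epoch-LPSM also satisfies

$$
\mathfrak R(T)\le\Big(1+\frac{\eta K}{e^c-1}\Big)\Delta_{\max}+H .
$$

Solving only about $n_0+\log_\eta T$ LPs thus multiplies the learning term of (2) by at most $\eta$. The mixing term is unchanged.

## V. Multi-Channel Communication

The agent now also selects one of $M$ channels and observes only the gain of that channel. Let $\mu_j(a)$ be the mean rate of power $a$ on channel $j$. Let $\phi^*(a)$ be the best channel for $a$, with mean rate $\mu^*(a)$.

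Define $\beta^*$, $\rho^*$ and $H$ from the rewards $\mu^*$, and put $\Delta_{\max}=\rho^*-\min_{a,j}\mu_j(a)$. As in [1], let $d>0$ be a lower bound on the policy gap and on every channel gap $\mu^*(a)-\mu_j(a)$ with $j\ne\phi^*(a)$. Choose $w$ so that $x=wd^2/(2B_0^2)>1$.

### A. Online Learning Algorithm

Slots are numbered from $1$, and we now put $u(t)=\lceil w\ln t\rceil$. MC-LPSM explores in slot $t$ if fewer than $Mu(t)$ earlier slots were explorations, and it visits the channels in rotation. In any other slot it has exactly $u(t)$ exploration samples from each channel. From these it picks the empirically best channel for each power, and then the best policy for the resulting estimates.

### B. Regret Analysis of MC-LPSM

**Theorem 4.** *With $\zeta(x)=\sum_{t\ge1}t^{-x}$, MC-LPSM satisfies*

$$
\mathfrak R(T)\le M\lceil w\ln T\rceil(\Delta_{\max}+H)+2AM\zeta(x)\,\Delta_{\max}+H .
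$$

*Proof.* Form one vector $Y_k$ from each rotation through the channels. Its coordinates are the centered rates of all pairs $(a,j)$, together with their negatives for the pairs $(a,\phi^*(a))$. The exploration slots are deterministic, so these vectors are i.i.d. Apply Lemma 1 with $K=2AM$ and $\Delta=d$, and let $\tau=\min\{t\ge1:u(t)>L\}$. Then

$$
\mathbb E[\tau-1]=\sum_{t\ge1}\Pr\{L\ge u(t)\}\le2AM\zeta(x).
$$

Consider an exploitation slot $t\ge\tau$. For each $a$, the estimate for channel $\phi^*(a)$ is strictly within $d/2$ of $\mu^*(a)$. All other estimates for $a$ are below $\mu^*(a)-d/2$. The algorithm therefore selects $\phi^*$, and then $\beta^*$ by the comparison (4).

Condition on all the gains, as in Theorem 2. The $\tau-1$ initial slots and the at most $Mu(T)$ exploration slots contribute at most $\Delta_{\max}$ each. The remaining slots form at most $Mu(T)+1$ fixed intervals. By (5), each interval contributes at most $H$. Summing and averaging over the gains gives the claim. ∎

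Since $2AM\zeta(x)\ge1$, this implies the bound $\big(M\lceil w\ln T\rceil+2AM\zeta(x)\big)(\Delta_{\max}+H)$ of [1, Theorem 6].

## VI. Conclusion

The constant regret of LPSM follows from two estimates. The sample means become permanently accurate after at most $C$ slots in expectation, and the regret per slot then decays geometrically. Working with the last error, rather than the number of errors, removes the phase analysis and sharpens the bound. It also gives the convergence time and the regret from the same argument.

## Appendix A: Technical Lemmas

**Lemma 2.**

*(a) If $Y$ has mean zero and lies in an interval of length $B_0$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2B_0^2/8}$.*

*(b) If $W$ is a nonnegative supermartingale and $b>0$, then $\Pr\{W_t\ge b\text{ for some }t\}\le\mathbb EW_0/b$.*

*(c) Every vector $v$ satisfies $\operatorname{sp}(P_*v)\le\gamma\operatorname{sp}(v)$.*

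*Proof.* (a) The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda Y}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under an exponentially tilted law on the same interval, so $\psi''\le B_0^2/4$. Integrate twice.

(b) Let $\sigma$ be the first $t$ with $W_t\ge b$. Then $b\Pr\{\sigma\le m\}\le\mathbb EW_{\min(\sigma,m)}\le\mathbb EW_0$. Let $m\to\infty$.

(c) For any two rows $p,q$ of $P_*$,

$$
(p-q)\cdot v=\sum_s(p_s-q_s)(v_s-\min v)\le\operatorname{sp}(v)\sum_s(p_s-q_s)^+\le\gamma\operatorname{sp}(v).\qquad∎
$$

## Appendix B: Dependence Within a Slot

Suppose only that, given the history up to the choice of $a_t$, the gain $X_t$ has its usual law and $s_{t+1}$ has law $P(\cdot\mid s_t,a_t)$. The two may be dependent. Theorem 1 is unaffected, since its proof involves only $\mathbf X$. The standard bias-function argument then gives (1), as follows.

Put $h=\sum_{k\ge0}(P_*^kg-\rho^*\mathbf 1)$. As in (5), the $k$-th term has supremum norm and span at most $\gamma^k\mu_{\max}$. So the series converges, $\operatorname{sp}(h)\le H$, and $\rho^*\mathbf 1-g=P_*h-h$. The policy $\beta_t$ is chosen before the transition, so for $t\ge1$,

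$$
\mathbb E\big[\mathbb I\{\beta_t=\beta^*\}(\rho^*-g(s_t))\big]=\mathbb E\big[\mathbb I\{\beta_t=\beta^*\}(h(s_{t+1})-h(s_t))\big].
$$

Over each maximal run of optimal slots, the increments of $h$ sum to at most $H$. Every such run follows a non-optimal slot, which itself contributes at most $\Delta_{\max}$. Hence

$$
\mathfrak R(T)\le(H+\Delta_{\max})\,\mathbb EN\le C\,(H+\Delta_{\max}),
$$

which is (1). ∎
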